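# Local Computation Cannot Replace Communication: The Bit Complexity of Decentralized Nonconvex Learning in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local training lets clients evaluate their losses many times between exchanges. This paper determines how much communication remains necessary when that work is unlimited. Two clients with nonnegative $L$-smooth losses on $\mathbb R^d$ and initial objective value at most $\Delta$ need $\Theta(dL\Delta/\varepsilon)$ bits to reach expected squared gradient norm $\varepsilon$. This holds for every $d\ge10$, with absolute constants, and for arbitrary randomized protocols in which each client knows its entire loss. In a network, a cut with a fraction $\theta\le1/2$ of the clients on one side costs $\Theta(\theta dL\Delta/\varepsilon)$ bits. For bounded losses in any fixed dimension $d\ge19$, the optimal communication at the single-point rate $T^{-1/3}$ is $\Theta(T^{1/3})$ bits. On a fixed network, a client-level zCDP budget $\rho$ imposes an error floor of exact order $L\Delta\min\{1,d/\rho\}$.

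## I. Introduction

Clients in decentralized federated learning often compute far more cheaply than they communicate. Wei, Zhu, Chen, Yu and Chen [1] exploit this when only noisy loss values are available. Their method, SPADE-DFL, reaches squared gradient norm $\mathcal O(T^{-1/3})$ after $T$ local updates, using $\Theta(T^{2/3})$ exchanges of model vectors. They ask how far local evaluations can go in replacing communication. They also note that their private analysis does not prove an error floor.

Both issues call for a lower bound that places no limit on local work. *How many bits must the clients exchange if each already knows everything about its own loss?*

The rates in [1] let $T$ grow while the dimension stays fixed. In this regime, convex problems need only polylogarithmically many bits [2]. The standard nonconvex lower bounds do not apply, because their dimension grows with the accuracy [3]–[5]. Recent constructions work in fixed dimension by hiding a descending path from an oracle algorithm [6], [7]. However, a client that knows its loss can inspect every part of the path that it holds.

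We build a public network of possible paths and let the clients share the true one. Neither loss alone carries any information about it. Two extra coordinates make the sum of the losses decode the path, at all spatial scales at once. The main contributions are the following.

1. **Exact order of the communication across every cut.** For all $d\ge10$, the cost is $\Theta(\theta dL\Delta/\varepsilon)$ bits, with no logarithmic factor. For two clients, quantized gradient descent is therefore optimal among all protocols.

2. **Optimal communication for single-point learning.** The rate $T^{-1/3}$ is attainable with $\mathcal O(T^{1/3})$ rounds and bits. No amount of local evaluation reduces the order of the bit count. For $d\ge19$ this holds even for globally bounded losses, the class used in [1] to justify its oracle assumption.

3. **An unavoidable privacy floor.** The lower bound applies to the information in the transcript. It gives the exact order of the error under client-level privacy on a fixed network, including arbitrarily large budgets.

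Section II reviews earlier work. Section III gives the model and the constructions, Section IV states the results, and Section V concludes. Proofs are in the appendices.

## II. Related Work

### A. Lower Bounds on Communication

Tsitsiklis and Luo [2] introduced the bit complexity of convex optimization and used differential quantization of gradients, as our upper bounds do. Korhonen and Alistarh [8] bound the bits needed to approximate a global minimum. For nonconvex stationarity, the bounds in [4], [5] concern zero-respecting algorithms in high dimension.

The closest communication result is by Babichenko, Dobzinski and Nisan [9]. They treat local optima of a sum of two functions on a graph, with a tight bound on a grid of dimension 119. That problem has no smoothness constraint and no budget on the decrease of the objective.

Our reduction follows the critical block sensitivity method of Huynh and Nordström [10] and Göös and Pitassi [11]. The gadget on $\mathbb Z_4$ and the symmetry between two branches of a path come from [11]. The information argument is that of Bar-Yossef, Jayram, Kumar and Sivakumar [12].

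### B. Stationary Points in Fixed Dimension

Trapping methods beat gradient descent in very small dimension [13], [14]. Zhou, Liu and Suzuki [6] prove that gradient descent is query optimal for $d\ge7$. Ou, Paudice and Wang [7] show that its exponent is optimal exactly when $d\ge6$.

We take the nested geometry from these two papers. In particular, a well that deepens at rate two against a rising background appears in [6]. Our additions are the routing by Hamming syndromes, the smooth sharing of all scales in two coordinates, and the extension to bounded losses.

### C. Privacy of Interactive Transcripts

As in [1], we use zero-concentrated differential privacy (zCDP) [15] under replacement of a client's data. McGregor et al. [16] connect transcript privacy with information cost. Lowy, Ghafelebashi and Razaviyayn [17] give upper and lower bounds for private nonconvex federated learning under record-level adjacency. Table I compares the settings of the lower bounds.

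**Table I. Settings covered by the lower bounds.**

| Result | Smooth stationarity | Counts bits | Unlimited local work | Fixed dimension |
|---|:-:|:-:|:-:|:-:|
| Oracle and zero-respecting bounds [3]–[5] | ✓ | | | |
| Query bounds [6], [7] | ✓ | | | ✓ |
| Global minimization [2], [8] | | ✓ | ✓ | ✓ |
| Discrete local search [9] | | ✓ | ✓ | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

## III. Problem Formulation and Methodology

### A. Problem Formulation

There are $N\ge2$ clients on a connected graph. Client $i$ holds a loss $f_i$, and $F=\frac1N\sum_if_i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** *Each $f_i:\mathbb R^d\to[0,\infty)$ has an $L$-Lipschitz gradient, and $F(0)\le\Delta$.*

A protocol runs for a prescribed but arbitrary number of rounds. Each client may perform any computation on its loss, its received messages, its private coins and the public coins. The word sent on an edge comes from a prefix-free set determined by the public coins and the earlier traffic on that edge. This set may consist of the empty word alone, so silence is free but carries no information.

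A protocol is *$\varepsilon$-accurate* if a designated client outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon$ on every input. The other clients need not learn $\hat x$. Throughout, $\varepsilon\le L\Delta$.

### B. Single-Point Estimation with Short Messages

The next assumption is the query-moment condition of [1]. Only Algorithm 1 uses it.

**Assumption 2.** *A query at $x$ returns $\widetilde f_i(x)$. Given the past and $x$, the reply has mean $f_i(x)$ and second moment at most $V$. Fresh randomness is independent across clients.*

Set
$$\eta=\sqrt{\varepsilon/14},\qquad \mu=\eta/L,\qquad K=\lceil4L\Delta/\varepsilon\rceil,\qquad \tau=\lceil d^2L^2V/(N\eta^4)\rceil .$$
An integer vector $\mathbf m$ is sent coordinatewise with a standard prefix code. Its length is at most
$$C\sum_{l=1}^d\log(2+\mathbf m_l^2)\le Cd\log(2+\|\mathbf m\|^2/d).\tag{1}$$

**Algorithm 1.** Start with $x_0=0$ and $q_{i,-1}=0$. For $k=0,\dots,K-1$:

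1. Client $i$ averages $(d/\mu)\widetilde f_i(x_k+\mu\xi)\,\xi$ over $\tau$ independent uniform unit vectors $\xi$.
2. It rounds the average to the nearest point $q_{i,k}$ of $(\eta/\sqrt d)\mathbb Z^d$.
3. The integer vectors $\sqrt d(q_{i,k}-q_{i,k-1})/\eta$ are summed up a spanning tree, and the total is sent back down.
4. Every client recovers $g_k=\frac1N\sum_iq_{i,k}$ and sets $x_{k+1}=x_k-g_k/L$.

The output is $x_k$ for a uniformly random $k<K$.

### C. Nested Channels and Their Routes

Write points of $\mathbb R^{10}$ as $(t,z,y)\in\mathbb R\times\mathbb R^7\times\mathbb R^2$, and call $t$ *time*. Fix two smooth profiles:

- $\psi$ equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $\psi'<0$ on $(1,2)$.
- $\varphi$ is convex, vanishes on $(-\infty,0]$, and has $\varphi'=1$ on $[1,\infty)$.

Whenever a quantity changes between two values over an interval, it follows a rescaled copy of $\varphi'$. The *well* with depth $a$, center $p$ and radius $r$ is
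$$W(a,p,r)=a\,\psi(\|z-p\|/r).$$

**Scales.** Let $M=2^n$ with $n\ge8$. Put $n_J=n$ and $n_{j-1}=\lceil4n_j/5\rceil$, with $J$ chosen so that $n_0=4<n_1$. Put $n_{J+1}=\lfloor5n/4\rfloor$, and define
$$M_j=2^{n_j},\qquad w_j=2^{16j+\lceil n_j/2\rceil},\qquad \ell_j=2^{-j}w_j,\qquad S_j=16w_{j+1}\lceil(2M_j)^{1/7}\rceil .$$
Also set $n_{-1}=0$, $M_{-1}=1$ and $S_{-1}=16w_0$.

**Channels.** A channel of level $j$ has an origin in $\mathbb R^7$ and a depth function $a(t)$ of slope $2$. Relative to the origin, its lattice is $\mathcal L_j=16w_j\mathbb Z^7\cap[0,S_j]^7$. Its *ports* are the values of a fixed injection
$$\pi_j:\mathbb F_2^{n_j+1}\to16w_{j+1}\mathbb Z^7\cap[0,S_j)^7,\qquad\pi_j(0)=0 .$$
Let $\pi_{-1}(u)=(16w_0u,0,\dots,0)$ for $u\in\{0,1\}$. The *exits* are the points $\pi_j(u)+\pi_{j-1}(u')$. By Lemma 1(i), they are distinct points of $\mathcal L_j$.

Time is divided into *slots*, separated by intervals called *handovers*. Each slot has a set of *cells*, and each cell has a *shape*. Centers and radii change only during the slot. There are three kinds of slot at level $j$.

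1. *Step.* The edges of $\mathcal L_j$ split into 14 matchings by axis and parity, and a step slot uses one of them. It has a cell for each ordered pair $(p,p')$ that is matched or has $p=p'$. The shape is $W(a,p(t),w_j)$, where $p(t)$ moves from $p$ to $p'$. A *move* consists of 14 step slots, one for each matching.

2. *Opening*, for $j\ge1$. Write $a=h+a^-$, where $h$ is constant and $a^-=w_j$ at the start of the slot. Each port $p$ has a cell with shape $W(h,p,r)+W(a^-,p,r^-)$. Here $r$ grows from $w_j$ to $w_{j+1}$, and $r^-$ shrinks from $w_j$ to $w_{j-1}$. The first summand is called the *floor*. The slot is followed by simultaneous *subchannels* of level $j-1$ and depth $a^-$, one with origin at each port.

3. *Closing*, which follows the subchannels. Each exit $p$ has a cell with shape $W(h,p,w_j)+W(a^-,p,r^-)$, where $r^-$ grows from $w_{j-1}$ to $w_j$.

The function $U_v(t,z)$ of a cell $v$ is its shape times a weight. The weight rises from $0$ to $1$ in the handover before the slot and falls to $0$ in the handover after it. Rising and falling weights sum to one. There is one exception: a floor keeps weight $1$ until the handover before the closing slot, and falls there.

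A channel consists of $M_j/M_{j-1}$ *stages*. A stage begins with an opening slot, its subchannels and a closing slot. At level $0$, a single move replaces these. The stage ends with a *transit* of $20(1+S_j/(16w_j))$ moves.

Opening slots, closing slots and the last slot of a channel have length $w_{j+1}$. The other slots have length $w_j$. A handover has length $w_j$, where $j$ is the largest level of an adjacent slot.

**The background.** The top channel has level $J$, origin $0$ and depth $a(t)=w_{J+1}+2\varphi(t+S_J+1)$. It begins with the handover $[0,w_J]$ and ends with a final handover. Let $\chi(t)$ fall from $1$ to $0$ on $[0,w_J]$. For a set $\mathcal P$ of cells, define
$$G_{\mathcal P}(t,z)=t+\varphi\Big(\tfrac1{10}\sqrt{1+\|z\|^2}-2t-S_J\Big)-\chi(t)W(a(t),0,w_J)-\sum_{v\in\mathcal P}U_v .\tag{2}$$

**Routes.** Index the bits of a word $\omega\in\mathbb F_2^{M_j}$ by $e\in\mathbb F_2^{n_j}$, and let $\omega^e$ be $\omega$ with bit $e$ flipped. The extended Hamming syndrome is
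$$\operatorname{syn}\omega=\sum_e\omega_e\,(e,1)\in\mathbb F_2^{n_j+1}.$$
Write $e=(s,e')$, where $s$ indexes the stages, and let $\omega^{(s)}$ be the subword of stage $s$. If $u'=\operatorname{syn}\omega^{(s)}$, that stage contributes $\sigma_s(u')=(u'_{\rm last}\,s,\;u')$ to $\operatorname{syn}\omega$.

The *route* $\mathcal P(\omega)$ takes one cell in each slot. It enters stage $s$ at the port $\pi_j(u)$, where $u$ is the total contribution of the earlier stages. It takes the opening cell there, follows $\mathcal P(\omega^{(s)})$ in the subchannel, and takes the closing cell at $\pi_j(u)+\pi_{j-1}(u')$. At level $0$, the single move takes it to that exit. The transit then carries it to $\pi_j(u+\sigma_s(u'))$ along a walk specified in Appendix A.

### D. Sharing a Route between Two Clients

Color all slots $1$ and $2$ alternately in time order. Cells inherit the color and level of their slot. The four cells on a matched edge form a *cluster*, and every other cell is a cluster by itself.

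Each cluster $\mathcal K$ has a smooth cutoff $\chi_{\mathcal K}(t,z)\in[0,1]$, which is a product of two factors.

- The time factor equals $1$ while the cells of $\mathcal K$ are present. It rises during the slot just before that period and falls during the slot just after it. At the two ends of the top channel, extra intervals of length $w_J$ are used.
- The space factor equals $1$ within sup-distance $2w$ of the cluster's point or edge, and vanishes beyond $4w$. At level $j$, take $w=w_{j+1}$ for an opening cell and $w=w_j$ otherwise.

Party A holds a symbol $\alpha_v\in\mathbb Z_4$ for every cell, and party B holds a symbol $\beta_v\in\mathbb Z_4$. A cell is *active* if $\alpha_v+\beta_v\in\{2,3\}$. Let $\nu_{\mathcal K}\in\{0,\dots,255\}$ have the symbols $\alpha_v$, $v\in\mathcal K$, as its base-four digits. For a color $\kappa$, put
$$\Lambda_{j,\kappa}(t,z)=\sum_{i\ge j}\ell_i\sum_{\mathcal K\text{ of level }i\text{ and color }\kappa}\nu_{\mathcal K}\,\chi_{\mathcal K}(t,z).$$

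Party B forms a smooth $256$-periodic function $\Gamma_v$ with values in $[0,1]$. Within distance $1/4$ of an integer $\nu$, it equals $1$ if the digit of $\nu$ belonging to $v$ would make $v$ active, and $0$ otherwise. With $H(\delta)=\varphi(8|\delta|-1)$ and a large constant $C_1$, define
$$f_A=G_\emptyset+C_1\sum_{j=0}^J\sum_{\kappa=1}^2M_j\,H\Big(\frac{y_\kappa-\Lambda_{j,\kappa}}{\ell_j}\Big),\qquad f_B=-\sum_vU_v\,\Gamma_v\Big(\frac{y_{\operatorname{color}(v)}}{\ell_{\operatorname{level}(v)}}\Big).\tag{3}$$

The loss $f_A$ depends only on $\alpha$, and $f_B$ only on $\beta$. The first pulls $y$ to a position whose digits list A's local symbols at all levels, and the second reads those digits. One coordinate of $y$ can be rewritten while the other is being read.

## IV. Theoretical Analysis

### A. Geometry of the Hard Objectives

The first lemma shows that the levels fit inside one another and that a route with $M$ bits uses only $\mathcal O(M)$ descent.

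**Lemma 1 (Scales).** *For $0\le j\le J$:*

1. *(i) $S_{j-1}\le w_{j+1}/512$.*
2. *(ii) A channel of level $j$ lasts at most $CM_j$, and its depth lies in $[w_{j+1},CM_j]$.*
3. *(iii) $S_J\le CM$ and $\sum_{i=0}^JM_i/\ell_i\le CM/\ell_J$.*

**Lemma 2 (Disjoint detours).** *The transits can be chosen so that $\mathcal P(\omega)$ ends at $\pi_J(\operatorname{syn}\omega)$ and, for every $\omega$, the $M$ sets $\mathcal P(\omega^e)\setminus\mathcal P(\omega)$ are pairwise disjoint.*

*Proof.* See Appendix A for both lemmas.

The next two lemmas show that an approximately stationary point reveals the end of the route.

**Lemma 3 (Localization).** *If $\|\nabla G_{\mathcal P(\omega)}(t,z)\|<c$, then $\|z-\pi_J(\operatorname{syn}\omega)\|\le2w_J$.*

**Lemma 4 (Sharing).** *There are absolute constants $c_0,C_0$ with the following properties. For all $\alpha,\beta$, the functions $f_A,f_B$ are $C_0$-smooth, at least $-C_0M$ everywhere, and at most $C_0M$ at $(-S_J,0,0)$. If the set of active cells is $\mathcal P(\omega)$, a fixed map recovers $\operatorname{syn}\omega$ from any point where $\|\nabla(f_A+f_B)\|<c_0$.*

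*Proof.* See Appendix B for both lemmas.

**Lemma 5 (Bounded losses).** *After a change of constants, there are functions on $\mathbb R^{19}$ with the properties in Lemma 4 that also satisfy $|f_A|,|f_B|\le C_0M$ everywhere.*

*Proof.* See Appendix C.

### B. Communication across a Cut

Each detour changes the answer, and the transcript must carry information about each of them. This gives the main result.

**Theorem 1 (Lower bound).** *Let $d\ge10$. Let $\mathcal A$ and $\mathcal B$ be disjoint sets of at least $\theta N$ clients each, and suppose $\theta L\Delta\ge C\varepsilon$. There is a distribution on inputs satisfying Assumption 1 under which every $\varepsilon$-accurate protocol sends, in expectation, at least*
$$c\,\theta\,dL\Delta/\varepsilon$$
*bits across every cut separating $\mathcal A$ from $\mathcal B$. If $d\ge19$, this holds even when accuracy is required only for losses with $0\le f_i\le\Delta/\theta$.*

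*Proof.* See Appendix D.

**Theorem 2 (Cost of a cut).** *Let $d\ge10$. Consider a cut with $\theta N\le N/2$ clients on one side, where $\theta L\Delta\ge C\varepsilon$. The least worst-case expected number of bits that an $\varepsilon$-accurate protocol sends across it is $\Theta(\theta dL\Delta/\varepsilon)$, with absolute constants.*

*Proof.* The lower bound is Theorem 1. See Appendix E for the upper bound.

**Remark 1.** Appendix B bounds the derivatives of every order $m\ge2$ independently of $M$. Rescaling a single copy of (3) therefore also treats two clients whose $p$th derivatives are $L_p$-Lipschitz. For $d\ge10$ and small $\varepsilon$, they need $\Omega_p(\Delta L_p^{1/p}\varepsilon^{-(p+1)/(2p)})$ bits. This is the order of the high-dimensional query bound in [3].

### C. Communication and Query Complexity

Noisy single-point evaluations suffice to approach these limits.

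**Theorem 3 (Single-point upper bound).** *Under Assumptions 1 and 2, Algorithm 1 is $\varepsilon$-accurate. Each client makes $K\tau$ evaluations. Each tree edge carries $\mathcal O((dL\Delta/\varepsilon)\log N)$ bits in expectation.*

*Proof.* See Appendix E.

**Corollary 1 (Communication at the rate $T^{-1/3}$).** *Fix the network, $L$, a dimension $d\ge19$, and positive bounds on the losses and the noise variance. With $T$ evaluations per client, error $\mathcal O(T^{-1/3})$ is attainable with $\mathcal O(T^{1/3})$ rounds and bits. Every protocol with that error sends $\Omega(T^{1/3})$ bits, however many evaluations it makes.*

*Proof.* Assumption 2 holds with a fixed $V$, so $K\tau=\Theta(\varepsilon^{-3})$. Apply Theorems 1 and 3 with $\varepsilon=\Theta(T^{-1/3})$ and $\theta=1/3$. ∎

In particular, a method that sends one model vector per edge and round at fixed precision needs $\Omega(T^{1/3})$ rounds.

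**Remark 2.** On a ring, let $\mathcal A$ and $\mathcal B$ be opposite arcs of $\lfloor N/4\rfloor$ clients. They are separated by $\Omega(N)$ edge-disjoint cuts, and Theorem 1 uses one distribution for all of these cuts. The total traffic is therefore $\Omega(NdL\Delta/\varepsilon)$, within a factor $\log N$ of Theorem 3.

### D. The Error Floor under Transcript Privacy

Messages may now be real vectors. A protocol is $\rho$-zCDP if replacing one client's loss changes the law of the full transcript by at most $\gamma\rho$ in Rényi divergence of every order $\gamma>1$. The transcript includes the public coins.

**Corollary 2 (Privacy floor).** *Let $d\ge10$. Under Assumption 1, every $\rho$-zCDP protocol has worst-case error*
$$\mathbb E\|\nabla F(\hat x)\|^2\ge cL\Delta\min\{1,d/(N\rho)\}.$$
*With exact local access, error $C_NL\Delta\min\{1,d/\rho\}$ is attainable, where $C_N$ depends only on $N$.*

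*Proof.* See Appendices D and E.

The floor thus decays only as $1/\rho$, even when $\rho$ far exceeds the dimension.

## V. Conclusion

From dimension ten onward, unlimited local computation saves two clients at most a constant factor over quantized gradient descent. For single-point learning at the rate of [1], the optimal communication exponent is $1/3$. The same obstruction determines the error floor of client-level privacy on a fixed network.

The constants in the construction are very large, and the dimensions 10 and 19 are not claimed to be minimal. We have not determined how the total traffic on well-connected graphs, or the privacy floor, depends on $N$.

## Appendix A. Scales and Routes

*Proof of Lemma 1.* The $n_j$ increase strictly and satisfy $\frac54n_j-1\le n_{j+1}\le\frac54n_j$ for $j\ge0$. Since $n_j\ge4$, induction gives
$$n_{j+i}-n_j\ge(5/4)^{i-1}\qquad(i\ge1).\tag{4}$$

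Part (i) is immediate for $j=0$. For $j\ge1$,
$$\log_2\frac{S_{j-1}}{w_j}\le5+\frac{n_{j-1}+1}7,\qquad \log_2\frac{w_{j+1}}{w_j}\ge15+\frac{n_j}8\ge15-\frac18+\frac{5n_{j-1}}{32}.$$
Since $5/32>1/7$, the second quantity exceeds the first by at least $9$.

For $j\ge1$, the definitions give
$$S_j\le C2^{16j}M_{j+1}^{1/2}M_j^{1/7}\le C2^{16j}M_{j-1}^{215/224}.$$
By (4), $\sum_{j\ge0}S_j/M_{j-1}\le C$. The duration $D_j$ of a channel satisfies
$$D_j\le(M_j/M_{j-1})(D_{j-1}+CS_j),\qquad D_{-1}=0,$$
so $D_j\le CM_j$. The depth of a subchannel of level $j$ equals $w_{j+1}$ when the parent's opening slot starts. The parent's opening and closing slots last $w_{j+2}\le S_{j+1}\le CM_j$. At the top level, $S_J\le CM$. This proves (ii).

Finally,
$$\frac{M_j/\ell_j}{M/\ell_J}\le2\cdot2^{15(J-j)-(n_J-n_j)/2},$$
and these ratios have a bounded sum by (4). ∎

We will use one consequence of (i) repeatedly. At level $j$, the subchannel and the closing cells attached to a port lie, together with their cutoffs, within distance $w_{j+1}/2$ of that port. The opened floor is constant in $z$ there.

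*Proof of Lemma 2.* We use the routing theorem of Alon, Chung and Graham [18]: every permutation of the grid $\{1,\dots,b\}^m$ is a product of at most $(2m-1)b$ rounds of disjoint swaps along edges.

The map $(u,u')\mapsto(u+\sigma_s(u'),u')$ permutes the exits. Extend it to a permutation of $\mathcal L_j$, route it by this theorem, and realize each round by one move. Then walk from each exit to its own port by decreasing coordinates, and wait there. With $b=1+S_j/(16w_j)$, this takes at most $13b+7b$ moves.

Two walks that start at different exits and end at different ports occupy different lattice points after every slot. They therefore share no cell. The claim about the endpoint follows by adding the contributions of the stages.

It remains to show that $\mathcal P(\omega^e)\cap\mathcal P(\omega^{\bar e})\subseteq\mathcal P(\omega)$ for $e\ne\bar e$. Use induction on the level. Let the two bits belong to stages $s\le\bar s$. Before stage $\bar s$, the route of $\omega^{\bar e}$ equals that of $\omega$. For the part of stage $\bar s$ before the transit, there are two cases.

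- If $s<\bar s$, the two routes enter at ports whose labels differ by $(e,1)$. They share no cell and reach different exits.
- If $s=\bar s$, then $j\ge1$ and both routes use the opening cell of $\mathcal P(\omega)$. The induction hypothesis applies in the subchannel. The two subwords have different syndromes, so the exits and closing cells differ.

At the end of stage $\bar s$ and of every later stage, the port labels differ by $(e+\bar e,0)\ne0$. The routes thus share no further cell. ∎

## Appendix B. Gradients of the Hard Objectives

*Proof of Lemma 3.* Write $G=G_{\mathcal P(\omega)}$. The profile satisfies
$$|1-2\psi|+|\psi'|\ge c.\tag{5}$$
Below, $\varphi'$ is evaluated at its argument in (2), and $\psi$ at the argument of the well whose depth is growing.

*Before the channel.* For $t\le-S_J$ we have $\varphi'=1$, so $\partial_tG\le-1$. For $-S_J\le t\le0$ we have $\partial_tG=1-2\varphi'-2\psi$. If $\psi\ge3/4$, this is at most $-1/2$. Otherwise $\|z\|\ge1$, and both radial gradients point outward, so $\|\nabla_zG\|\ge\varphi'/20+|\psi'|$. Then (5) gives $|\partial_tG|+40\|\nabla_zG\|\ge c$.

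*Far from the channel.* Let $t\ge0$. All wells lie in $\|z\|\le4S_J$, where $\varphi'=0$. Outside this ball, $\partial_tG=1-2\varphi'$ and $\|\nabla_zG\|\ge\varphi'/20$, so $\|\nabla G\|\ge c$.

*Along the channel.* Here $G=t-U$, where $U$ is the sum of the wells present. Consider first a time outside the final handover and outside the handovers that precede closing slots. Consecutive shapes agree in the remaining handovers, apart from retained floors. Hence $U$ is the current shape plus some static floors, which are constant on the support of that shape. Off this support, $\partial_tG=1$.

The shape consists of one or two concentric wells with nonnegative depths. Exactly one depth is growing, at rate $2$, and it is at least the corresponding radius. The $z$-gradients point the same way, so their norms add and $\|\nabla_zG\|\ge|\psi'|$.

The motion of a well contributes at most $(\|\dot p\|+2|\dot r|)\|\nabla_zW\|$ to its time derivative, and all speeds are bounded. Therefore
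$$|\partial_tG-(1-2\psi)|\le C\|\nabla_zG\|.$$
Together with (5), this gives $\|\nabla G\|\ge c$.

In the handover before a closing slot, the floor $W(h,\cdot,w_{j+1})$ is gradually replaced by the pointwise smaller well $W(h,p,w_j)$. Both equal $h$ on the support of $W(a^-,p,w_{j-1})$, so the preceding argument applies there. Elsewhere $\partial_tU\le0$, and $\partial_tG\ge1$.

From the final handover on, $\partial_tG=1$ outside the support of the last well. That support is the ball of radius $2w_J$ around $\pi_J(\operatorname{syn}\omega)$. ∎

*Proof of Lemma 4.*

*Smoothness and values.* A cell of level $j$ consists of at most two wells. For each of them there is $i\in\{j-1,j\}$ such that its depth is at most $CM_i$ in absolute value and its radius is at least $w_i$. Its center and radius have bounded speed, and all changes take time at least $w_i$. Its contribution to $f_B$ thus has $m$th derivatives bounded by $C_mM_i/\ell_i^m$. At most eight cells of each level are nonzero at any point.

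At most two cutoffs of a given level and color are nonzero at any point. Hence, for $m\ge1$,
$$\|\nabla^m\Lambda_{j,\kappa}\|\le C_m\sum_{i\ge j}\frac{\ell_i}{w_i^m}\le C_m\ell_j^{1-m},\qquad |\Lambda_{0,\kappa}-\Lambda_{j,\kappa}|\le510\sum_{i<j}\ell_i\le\frac{\ell_j}{32}.\tag{6}$$
The level-$j$ terms of $f_A$ therefore have $m$th derivatives bounded by $C_mM_j/\ell_j^m$.

For $m\ge2$ we have $M_j/\ell_j^m\le2^{-30j}$, which is summable. The derivatives of $G_\emptyset$ of these orders are also bounded. This proves smoothness.

Moreover, $f_A\ge G_\emptyset\ge-CM$ and $|f_B|\le C\sum_jM_j\le CM$. All cutoffs vanish at time $-S_J$, so $f_A(-S_J,0,0)=G_\emptyset(-S_J,0)\le1$.

*The digits are readable.* Let $v\in\mathcal K$ have level $j$ and color $\kappa$. We claim that, on the support of $U_v$,
$$\Lambda_{j,\kappa}/\ell_j\ \text{ is an integer congruent to }\nu_{\mathcal K}\pmod{256}.\tag{7}$$

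On this support $\chi_{\mathcal K}=1$. The other cutoffs of the same slot vanish there by spatial separation. Every channel has an even number of slots, counting those of its subchannels, so its own slots alternate in color. The cutoffs of its other slots of color $\kappa$ thus vanish while $v$ is present. Other channels of level $j$ are separated from this one in space or time.

Now consider a level $i>j$. Only two of its slots can have nonzero cutoffs while $v$ is present.

- The first is the enclosing opening slot. Each of its cutoffs equals $0$ or $1$ on the support of $U_v$.
- The second is the following closing slot, whose cutoffs start to rise during the last slot of the subchannel. From then on, the only cells of the subchannel that are present belong to that last slot. They have the opposite color from the closing slot.

Since $256$ divides $\ell_i/\ell_j$, the claim follows.

*Small gradients force correct decoding.* Let $\Phi=f_A+f_B$. Fix a color $\kappa$, and put $\delta_j=(y_\kappa-\Lambda_{j,\kappa})/\ell_j$. Note that $H'=0$ for $|\delta|\le1/8$ and $|H'|=8$ for $|\delta|\ge1/4$. Choose $C_1\ge1$ so that the level-$j$ terms of $f_B$ contribute at most $4C_1M_j/\ell_j$ to $|\partial_{y_\kappa}f_B|$.

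Suppose $|\delta_0|>1/4$. By (6), each $\delta_j$ either has the sign of $\delta_0$ or satisfies $|\delta_j|\le1/32$. Consider the contribution of level $j$ to $\partial_{y_\kappa}\Phi$.

- If $|\delta_j|\le1/4$, the terms of $f_B$ contribute nothing, by (7). The term of $f_A$ contributes zero or has the sign of $\delta_0$.
- If $|\delta_j|>1/4$, the term of $f_A$ has the sign of $\delta_0$ and magnitude $8C_1M_j/\ell_j$. It dominates the terms of $f_B$.

The second case applies at level $0$, so
$$\operatorname{sign}(\delta_0)\,\partial_{y_\kappa}\Phi\ge4C_1M_0/\ell_0\ge1.\tag{8}$$

Consequently, $\|\nabla\Phi\|<1$ implies $|\delta_0|\le1/4$ for both colors. By (6), $|\delta_j|\le1/8$ for all $j\ge1$. By (7), every cell whose support contains the point has $\Gamma_v'=0$, and $\Gamma_v$ is the indicator that $v$ is active. If $\mathcal P$ is the active set, it follows that
$$\nabla_{t,z}\Phi=\nabla G_{\mathcal P}-\sum_\kappa(\partial_{y_\kappa}\Phi)\,\nabla\Lambda_{0,\kappa}.$$
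Thus $\|\nabla G_{\mathcal P}\|\le C\|\nabla\Phi\|$. If $\mathcal P=\mathcal P(\omega)$ and $\|\nabla\Phi\|<c_0$, Lemma 3 shows that the top-level port nearest to $z$ has label $\operatorname{syn}\omega$. ∎

## Appendix C. Bounded Losses

*Proof of Lemma 5.* We first limit the growth in $y$. We then place a copy of the instance at every critical region of a periodic function.

Let $Y=2^{11}\ell_J$, so that $0\le\Lambda_{0,\kappa}\le Y/2$. Take a smooth odd function $\varsigma$ that is the identity on $[-2Y,2Y]$ and constant beyond $3Y$, with $0\le\varsigma'\le1$ and $|\varsigma''|\le C/Y$. In (3), replace each $y_\kappa$ by $\varsigma(y_\kappa)$, and add $\sum_\kappa\varphi(|y_\kappa|-Y)$ to $f_A$.

The original $y$-derivatives are at most $CM/\ell_J$ by Lemma 1(iii). Hence smoothness is preserved, and the terms containing $H$ now sum to at most $CM$. If $|y_\kappa|\ge Y$, then (8) gives
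$$\operatorname{sign}(y_\kappa)\,\partial_{y_\kappa}\Phi\ge\varsigma'(y_\kappa)+\varphi'(|y_\kappa|-Y)\ge1 .$$
Nothing has changed elsewhere, so decoding remains valid.

Take $R=C_2M$ with $C_2$ large. On the cube $[-3R,3R]^{10}$, both losses and their gradients are at most $CM$ in size. At every point $\xi$ of the cube,
$$\operatorname{sign}(\xi_i)\,\partial_i\Phi(\xi)\ge0\qquad\text{whenever }|\xi_i|\ge R.\tag{9}$$
This was just shown for the $y$-coordinates. For the others it follows from (2), because no cell or cutoff reaches that far. When $t\ge R$, the $\varphi$-term of (2) vanishes on the cube.

Let $b$ be smooth and even, with $b(s+8R)=-b(s)$. Choose it constant on $[-R,R]$, nondecreasing on $[0,8R]$, and with $b'\ge C_3$ on $[2R,6R]$. For any fixed $C_3$ this is possible with $|b|\le CM$ and $|b''|\le C$. Let $\zeta$ be a cutoff equal to $1$ on $[-2R,2R]$ and supported in $[-3R,3R]$.

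Every $\mathbf m\in\mathbb Z^{19}$ has ten coordinates of equal parity. Fix such a set $I(\mathbf m)$, and let $\epsilon_{\mathbf m}$ be $1$ if they are even and $-1$ if they are odd. For $f\in\{f_A,f_B\}$, define
$$\hat f(x)=\sum_{\mathbf m}\epsilon_{\mathbf m}\,f\big((x-8R\mathbf m)_{I(\mathbf m)}\big)\prod_{i=1}^{19}\zeta(x_i-8R\mathbf m_i).$$
Add $\sum_ib(x_i)$ to $\hat f_A$. The summands above have disjoint supports, so both losses are $C$-smooth and bounded by $CM$. Let $\hat\Phi$ be their sum.

By (9), the term of $\partial_i\hat\Phi$ that comes from $\partial_i\Phi$ never opposes $b'(x_i)$. The term that comes from $\zeta'$ is at most $CM/R$ in size, which is at most $C_3/2$ once $C_3$ is large. If some $x_i$ is at distance at least $2R$ from $8R\mathbb Z$, we conclude that $|\partial_i\hat\Phi|\ge C_3/2$.

Otherwise the cutoffs of one summand $\mathbf m$ all equal $1$, and
$$\|\nabla\hat\Phi(x)\|\ge\big\|\nabla\Phi\big((x-8R\mathbf m)_{I(\mathbf m)}\big)\big\|.$$
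The map of Lemma 4 can then be applied to $(x-8R\mathbf m)_{I(\mathbf m)}$. ∎

## Appendix D. Information in the Transcript

Information is measured in bits. Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The Hellinger distance $\mathsf h$ is a metric, and $\operatorname{TV}\le\sqrt2\,\mathsf h$. If a uniform bit selects between the laws $P$ and $P'$, its mutual information with the outcome is at least $\mathsf h^2(P,P')$ [12, Lemma 6.2].

*Proof of Theorem 1.*

*The inputs.* Let $Q=\lfloor d/10\rfloor$, and let $M$ be the largest power of two not exceeding $c_0^2\theta L\Delta/(16C_0^2\varepsilon)$. The hypothesis ensures $M\ge256$.

Place $Q$ copies of (3) on disjoint groups of coordinates. Move each starting point $(-S_J,0,0)$ to the origin, and add $C_0M$ to each loss. Let $\tilde f_A,\tilde f_B$ be the sums over the copies. Choose $\gamma,\lambda>0$ with
$$\gamma/\lambda^2=\theta L/C_0,\qquad\gamma^2/\lambda^2=4\varepsilon/(c_0^2Q).$$
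Clients in $\mathcal A$ receive $(N/|\mathcal A|)\gamma\tilde f_A(\cdot/\lambda)$. Clients in $\mathcal B$ receive $(N/|\mathcal B|)\gamma\tilde f_B(\cdot/\lambda)$, and the others receive zero.

Since $4C_0QM\gamma\le\Delta$, Assumption 1 holds for every choice of symbols. For bounded losses, use Lemma 5 and $Q=\lfloor d/19\rfloor$ instead. This gives $0\le f_i\le\Delta/\theta$.

For a set $\mathcal P$ of cells, let $\mathcal D_{\mathcal P}$ be the uniform law on the pairs $(\alpha,\beta)$ whose active set is $\mathcal P$. In each copy, independently, draw $\omega$ uniformly and draw the symbols from $\mathcal D_{\mathcal P(\omega)}$. This is the hard distribution.

The output yields a guess of the syndrome in each copy. A copy with a wrong guess contributes at least $4\varepsilon/Q$ to $\|\nabla F(\hat x)\|^2$. The success probabilities $P_1,\dots,P_Q$ therefore average at least $3/4$.

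*Embedding two bits in each detour.* In each copy, draw $\omega$ and $(\alpha^0,\beta^0)\sim\mathcal D_{\mathcal P(\omega)}$. Let $\mathsf R$ consist of these draws and the public coins. Give A a bit $X_e$ and B a bit $Y_e$ for each of the $QM$ detours.

For $v\in\mathcal P(\omega^e)\setminus\mathcal P(\omega)$, let $s_v=1$ if $\alpha_v^0+\beta_v^0=0$, and let $s_v=-1$ if this sum is $1$. Set
$$\alpha_v=\alpha_v^0+s_vX_e,\qquad\beta_v=\beta_v^0+s_vY_e,$$
and leave all other symbols unchanged. This is well defined by Lemma 2.

For fixed $X_e,Y_e$, this map permutes the inactive symbol pairs if $X_eY_e=0$. It maps them bijectively onto the active pairs if $X_eY_e=1$. Given $\omega,X,Y$, the symbols thus have law $\mathcal D_{\mathcal P}$, where $\mathcal P$ consists of $\mathcal P(\omega)$ and the detours with $X_eY_e=1$.

For each $e$ independently, let $E_e$ choose one party uniformly. That party's bit is uniform, and the other party's bit is zero. The resulting input has the hard distribution.

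Fix a separating cut, and let A and B simulate its two sides. Let $\Pi_0$ be the traffic across it. The party holding the output appends $Q$ bits that state which guesses are correct; it can compute them using $\mathsf R$. Call the extended transcript $\Pi$. The pairs $(X_e,Y_e)$ are independent given $(\mathsf R,E)$, so
$$I(X,Y;\Pi_0\mid\mathsf R,E)+Q\ \ge\ I(X,Y;\Pi\mid\mathsf R,E)\ \ge\ \sum_eI(X_e,Y_e;\Pi\mid\mathsf R,E).\tag{10}$$

*The cost of one detour.* Fix $e$ in copy $l$. Condition on $\mathsf R$ and on all entries of $E$ except $E_e$. Let $\Pi_{xy}$ be the law of $\Pi$ when $(X_e,Y_e)$ is set to $(x,y)$.

The remaining inputs of the two parties are independent. The density of $\Pi_{xy}$ is therefore a factor depending on $x$ times a factor depending on $y$. In particular, $\mathsf h(\Pi_{10},\Pi_{01})=\mathsf h(\Pi_{00},\Pi_{11})$. Hence
$$I(X_e,Y_e;\Pi\mid E_e)\ge\tfrac12\big[\mathsf h^2(\Pi_{00},\Pi_{10})+\mathsf h^2(\Pi_{00},\Pi_{01})\big]\ge\tfrac14\mathsf h^2(\Pi_{00},\Pi_{11})\ge\tfrac18\operatorname{TV}^2(\Pi_{00},\Pi_{11}).$$

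Now average over the conditioning. Under $(0,0)$, the guess in copy $l$ is correct with probability $P_l$. Under $(1,1)$, the active set in that copy is $\mathcal P(\omega)\cup\mathcal P(\omega^e)$. The guess then has the same law whether the word drawn was $\omega$ or $\omega^e$. These words are equally likely and have different syndromes, so the guess is correct with probability at most $1/2$.

Correctness is recorded in $\Pi$. The expected total variation distance is therefore at least $P_l-1/2$. By Jensen's inequality and (10),
$$I(X,Y;\Pi_0\mid\mathsf R,E)\ \ge\ \frac M8\sum_{l=1}^Q\Big(P_l-\frac12\Big)_+^2-Q\ \ge\ \frac{QM}{128}-Q\ \ge\ \frac{QM}{256}.\tag{11}$$
Given the public coins, $\Pi_0$ is prefix-free, so its expected length is at least this information. Finally, $QM\ge c\,\theta dL\Delta/\varepsilon$. ∎

*Proof of the lower bound in Corollary 2.* Split the clients into two sets with $\theta=1/3$, and let $\Pi_0$ be the full transcript. The derivation of (11) still applies. Real-valued messages cause no difficulty, since only finitely many inputs occur.

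With respect to a common dominating measure, the transcript density is a product of one factor per client, each depending only on that client's loss. For two inputs $f,f'$, it follows that
$$\operatorname{KL}\big(\Pi_0(f)\,\|\,\Pi_0(f')\big)=\sum_i\operatorname{KL}\big(\Pi_0(f)\,\|\,\Pi_0(f_i',f_{-i})\big)\le N\rho$$
in nats. By convexity of the divergence, the left side of (11) is at most $N\rho/\ln2$. An $\varepsilon$-accurate protocol must therefore satisfy either $L\Delta<C\varepsilon$ or $N\rho\ge c\,dL\Delta/\varepsilon$. ∎

## Appendix E. Matching Protocols

*Proof of Theorem 3.* The mean of the single-point estimate is the average of $\nabla f_i$ over the ball of radius $\mu$ [19]. Its bias is thus at most $\eta$. The variance is at most $N\eta^2$ at each client and at most $\eta^2$ for the network average. Rounding adds an error of at most $\eta/2$. Hence
$$\mathbb E\|g_k-\nabla F(x_k)\|^2\le7\eta^2,\qquad\mathbb E\|q_{i,k}-\nabla f_i(x_k)\|^2\le7N\eta^2.$$
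Smoothness gives
$$F(x_{k+1})\le F(x_k)-\frac{\|\nabla F(x_k)\|^2}{2L}+\frac{\|g_k-\nabla F(x_k)\|^2}{2L}.$$
Summing yields $K^{-1}\sum_k\mathbb E\|\nabla F(x_k)\|^2\le2L\Delta/K+7\eta^2\le\varepsilon$. It follows that $\sum_k\mathbb E\|g_k\|^2\le3K\varepsilon$.

Let $m_k=N^{-1}\sum_i\mathbb E\|q_{i,k}-q_{i,k-1}\|^2$. For $k\ge1$ we have $m_k\le42N\eta^2+3\mathbb E\|g_{k-1}\|^2$. Nonnegativity gives $\|\nabla f_i(0)\|^2\le2Lf_i(0)$, so $m_0\le14N\eta^2+4L\Delta$. The average of the $m_k$ is therefore at most $CN\eta^2$.

Each message $\mathbf m$ of iteration $k$ satisfies $\mathbb E\|\mathbf m\|^2/d\le N^2m_k/\eta^2$. By (1) and Jensen's inequality, an edge carries at most $CdK\log(2+CN^3)$ bits in expectation. ∎

*Proof of the upper bound in Theorem 2.* Write $F=F_1+F_2$, where $F_2$ is the contribution of the smaller side. It is nonnegative and $\theta L$-smooth. Keep $\eta=\sqrt\varepsilon/14$ for this proof only.

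For this cost, each side of the cut is treated as one party whose internal communication is free. If a side is not connected, this convention excludes messages that are merely relayed between its own members. The lower bound holds under the same convention, since Appendix D already merges each side into one party.

The larger side holds the iterate $x$, initially $0$. Both sides know an anchor $\bar x$ in $(\eta/(\theta L\sqrt d))\mathbb Z^d$. They also know a vector $q\in(\eta/\sqrt d)\mathbb Z^d$ within $\eta$ of $\nabla F_2(\bar x)$. Whenever $\|x-\bar x\|>\eta/(\theta L)$, the anchor moves to the lattice point nearest $x$, and $q$ is refreshed.

With no further traffic across the cut, the larger side can compute $g$ with $\|g-\nabla F(x)\|\le3\eta$. If $\|g\|\le10\eta$, it outputs $x$, which is $\varepsilon$-accurate. Otherwise it moves a distance $\eta/L$ along $-g$. This decreases $F$ by at least $6\eta^2/L$.

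The total path length is thus at most $\Delta/(6\eta)$. Between refreshes, $x$ travels at least $\eta/(2\theta L)$, so there are $\mathcal O(\theta L\Delta/\varepsilon)$ refreshes. In each, the changes of $\bar x$ and $q$ are integer vectors of norm $\mathcal O(\sqrt d)$ in lattice units. By (1), they cost $\mathcal O(d)$ bits.

The initial $q$ costs $\mathcal O(d\log(2+\theta L\Delta/\varepsilon))$ bits, because $\|\nabla F_2(0)\|^2\le2\theta L\Delta$. The number of steps is bounded, so the refreshes can be scheduled in predetermined rounds. ∎

*Proof of the upper bound in Corollary 2.* If $\rho\le C_Nd$, output $0$, which has error at most $2L\Delta$. Otherwise put $\varepsilon=C_NdL\Delta/\rho$.

Consider Algorithm 1 with exact gradients, where the clients announce their increments in turn. It is deterministic apart from the output index. The preceding bounds show that it uses at most $B=\lceil C_N'dK\rceil\ge K$ announced bits. Pad its transcript with zeros.

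We simulate it with the backtracking method for noisy computation [20], [21]. The clients keep a public string, initially empty. In each of $4B$ steps, every client publishes two bits. The first says whether the string contradicts a bit that the client would have sent. The second is the bit it would send next. Each published bit is flipped independently with probability $1/(20N)$ and is then forwarded unchanged. If a contradiction is reported, the last symbol of the string is deleted. Otherwise the bit of the client whose turn it is gets appended.

Each client publishes $8B$ randomized bits. The transcript is thus purely differentially private with parameter $8B\ln(20N)$. For large $C_N$ this is at most $\rho$, which implies $\rho$-zCDP.

Consider the length of the correct prefix of the string minus the length of the remainder. A step without flips raises it by one, and any other step lowers it by at most one. A step contains a flip with probability at most $1/10$. By Hoeffding's inequality, the first $B$ symbols are correct except with probability $e^{-B/2}$.

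Decode the output, using $0$ if decoding fails, and project it onto the ball of radius $K\sqrt{3\varepsilon}/L$. This ball contains all correct iterates, and $\|\nabla F\|^2\le CK^2\varepsilon$ throughout it. The expected error is at most $\varepsilon+CK^2e^{-K/2}\varepsilon\le C\varepsilon$. ∎
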